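# Random Vector Generation from Finite-Precision CDFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A numerical program for a univariate cumulative distribution function (CDF) can be converted automatically into a generator that is as accurate as the program. For random vectors this conversion breaks down, because even a correctly rounded joint CDF can assign negative probability to a box.

This article determines how much accuracy a fast conversion can retain. Fix the dimension $d$, and suppose that the joint CDF of an arbitrary distribution is a black box with absolute error $\varepsilon=2^{-m}$. We give a generator that reads $m$ random bits and makes a number of CDF evaluations quadratic in the word size. Its Kolmogorov error is $O(\varepsilon\log(1/\varepsilon))$ for $d=2$ and $O(\varepsilon^{2/d})$ for $d\ge3$. For coordinates of at least $m$ bits, no generator making $2^{o(m)}$ evaluations has a better worst-case exponent, even if the CDF is correctly rounded. In three dimensions we find the entire tradeoff: up to factors polynomial in the word size, the least error attainable with $q\le1/\varepsilon$ evaluations is $\varepsilon^{2/3}q^{-1/3}$. Retaining nearly all the accuracy is thus cheap for pairs, but takes about $1/\varepsilon$ evaluations in every higher dimension.

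## 1 Introduction

A generator comes with a formal guarantee when its actual output distribution can be related to a specification. Saad and Lee [17] take the specification to be a finite-precision program for a univariate CDF. From any such program that is monotone, they construct a generator that matches it exactly and meets the entropy bound of Knuth and Yao [15]. All questions about the accuracy of the generator then become questions about one deterministic numerical routine.

Many simulations need dependent variables, and the usual models for them, such as copulas, are specified by joint CDFs. We ask whether an accurate program for a joint CDF likewise yields an accurate generator.

***Key Challenges.*** Rounding preserves monotonicity, so a correctly rounded univariate CDF is again a CDF. A joint CDF must satisfy an inclusion–exclusion inequality for every box, and rounding does not preserve these inequalities. There may be no distribution for the generator to match.

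One could tabulate the program and fit a distribution by linear programming. The size of that table is exponential in the precision. An efficient generator sees only a tiny part of it, and must make local corrections whose errors do not add up over a large box.

***This Work.*** Let each coordinate have $n$ bits, let the CDF have absolute error $\varepsilon=2^{-m}$, and put $\ell=n+m$. The *error* of a generator is the largest difference between its CDF and the true one. Its *cost* is the expected number of CDF evaluations needed to produce a sample, including any preprocessing. Both are taken in the worst case over all distributions. The dimension is fixed, and the lower bounds assume $n\ge m$.

| Dimension | Cost | Error attained | Lower bound on error at cost $q$ |
|---|---|---|---|
| $d=2$ | $O(m\ell)$ | $O(m\varepsilon)$ | $\varepsilon/4$ |
| $d\ge3$ | $O(m\ell)$ | $O(\varepsilon^{2/d})$ | $\Omega(\varepsilon^{2/d}q^{-2d^2})$ |
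| $d=3$, $2\le q\le1/\varepsilon$ | $O(q\ell^3)$ | $O(\ell^3\varepsilon^{2/3}q^{-1/3})$ | $\Omega(\varepsilon^{2/3}q^{-1/3}/\log^5q)$ |

To obtain $b$ bits of accuracy from an efficient universal generator in dimension $d\ge2$, it is therefore necessary and sufficient to implement the CDF to about $db/2$ bits.

***Contributions.***

**(C1) Universal generators for numerical joint CDFs (§4).** We give a generator with the errors in the first two rows (Theorem 4.3). For $d=2$, its own CDF can be computed exactly and efficiently, and it has an entropy-optimal implementation (Corollary 4.4). A variant trades evaluations for accuracy (Theorem 4.5).

**(C2) Optimality of the exponent $2/d$ (§5).** Improving the exponent requires exponentially many evaluations, even for correctly rounded CDFs (Theorem 5.2).

**(C3) The optimal tradeoff in three dimensions (§6).** We prove the lower bound in the third row, again for correctly rounded CDFs (Theorem 6.3). It implies that, for every $d\ge3$, a nearly lossless generator must make about $1/\varepsilon$ evaluations (Corollary 6.4).

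## 2 Overview

### 2.1 Problems with Rounded Joint CDFs

Suppose a bivariate CDF has the values $0.4\varepsilon$, $0.6\varepsilon$, $0.6\varepsilon$ and $0.9\varepsilon$ at the corners of a rectangle. The rectangle has probability $0.1\varepsilon$. After rounding to multiples of $\varepsilon$, its "probability" is $0-\varepsilon-\varepsilon+\varepsilon=-\varepsilon$.

The signed errors of adjacent cells cancel, but setting negative masses to zero destroys the cancellation. On a grid with $g$ quantiles per axis, the direct error estimate is $O(1/g+g^d\varepsilon)$. Its minimum over $g$ has order $\varepsilon^{1/(d+1)}$.

### 2.2 This Work: Correcting Ranks Instead of Masses

We recursively divide space into $1/\varepsilon$ cells of roughly equal mass and give each cell exactly the same probability. The CDF is then used to decide how the cells are *ordered* along each axis. Any choice of orders defines a valid distribution.

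The orders are built by merging. Along one axis, an error in a parent is divided between its children and is never duplicated. A subtree that meets only one face of a box therefore contributes $O(\varepsilon)$ new error, whatever its size. Only cells near the intersection of two faces must be counted individually. For $d\ge3$ there are $O(\varepsilon^{-(1-2/d)})$ of them, which gives error $O(\varepsilon^{2/d})$.

The lower bounds repeat a small distribution in each tile of an $h\times\dots\times h$ grid. Its $d$-way dependence affects the CDF by at most $h^{-d}$, which rounding can conceal. A mistake in a bivariate marginal affects the CDF on the scale $h^{-2}$. An accurate generator must therefore reconstruct a distribution from its marginals, and we make that task hard.

## 3 Preliminaries

Write $[D]=\{1,\dots,D\}$. We identify an ordered $n$-bit number format with $[2^n]$. Throughout, $n,m\ge1$, $\varepsilon=2^{-m}$ and $\ell=n+m$. Logarithms are binary, and implied constants depend only on $d$.

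**Definition 3.1.** Let $F(x)=\Pr(X_1\le x_1,\dots,X_d\le x_d)$ be a CDF on $[2^n]^d$. A *numerical CDF* for $F$ is a map $\hat F:[2^n]^d\to\{0,\varepsilon,2\varepsilon,\dots,1\}$ with $|\hat F-F|\le\varepsilon$. It is *correctly rounded* if $\hat F(x)$ is the multiple of $\varepsilon$ nearest to $F(x)$, with a fixed rule for ties.

**Definition 3.2.** A *generator* is a randomized algorithm that knows $d,n,m$, may evaluate $\hat F$, and almost surely returns a point of $[2^n]^d$. Let $G$ be the CDF of this point. The generator has *error* at most $\delta$ if $\max_x|G(x)-F(x)|\le\delta$ for every admissible pair $(F,\hat F)$. It has *cost* at most $q$ if, for every such pair, it makes at most $q$ evaluations in expectation.

The upper bounds admit all numerical CDFs, including nonmonotone ones. The lower bounds require the generator to work only for correctly rounded ones, and allow it unlimited time and randomness.

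**Remark 3.3.** If $|G-F|\le\delta$, inclusion–exclusion shows that the two distributions differ by at most $2^d\delta$ on any box. They differ by at most $4\delta$ on any event $\{X_s=a,X_t=b\}$.

**Remark 3.4.** Every generator has error at least $\varepsilon/4$. Indeed, put mass $1/2\pm\varepsilon/4$ at the least point and the rest at the greatest point. Both choices have the same correctly rounded CDF.

**Remark 3.5.** Floating-point probabilities do not avoid the lower bounds. Add a new least value to each axis, and put half the mass at the new least point. Then $F$ becomes $(1+F)/2$, whose values lie in $[1/2,1]$, where floats are evenly spaced. Rejecting the new point recovers a generator for $F$, with error and cost increased by constant factors.

## 4 Random Vector Generators for Numerical Cumulative Distribution Functions

### 4.1 Cells and Quantile Lists

We first remove large atoms. Split each value of each coordinate into $2^m$ consecutive values, and spread the mass of each point evenly. This gives a distribution $\mu$ on $[2^\ell]^d$ with $\mu(x_j=a)\le\varepsilon$ for all $j,a$.

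The CDF of $\mu$ is the multilinear interpolation of $F$, taken to be zero when a coordinate is zero. Interpolate $\hat F$ in the same way and apply inclusion–exclusion. For any box $B$, this gives an estimate $\hat\mu(B)$ from $4^d$ evaluations, with
$$|\hat\mu(B)-\mu(B)|\le\eta:=2^d\varepsilon .$$
Empty boxes have estimate zero.

Fix a power of two $N\ge2^m$ and a depth $k\le m$. A *slot* is a bit string of length $\log N$. A *node* is a bit string $v$ of length at most $k$, and is a *leaf* if its length is $k$. It owns the $N_v=N/2^{|v|}$ slots that begin with $v$.

***Cells.*** Each node has a box $B_v$, and the root has the whole grid. Write $B_v(j,a)=B_v\cap\{x_j\le a\}$. A nonleaf $v$ is split in coordinate $j=1+(|v|\bmod d)$. Let the $j$th side of $B_v$ be $(lo,hi]$, possibly empty. Run bisection on the test
$$\hat\mu(B_v(j,a))\ge\hat\mu(B_v)/2,$$
treating $lo-1$ as failing and $hi$ as passing. This finds $c\in[lo,hi]$ such that $c$ passes and $c-1$ fails. The children $v0$ and $v1$ receive the sides $(lo,c]$ and $(c,hi]$.

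***Quantile Lists.*** For every node $v$ and coordinate $j$, define an integer function $R_{v,j}$. Let the $j$th side of $B_v$ be $(lo,hi]$. Set $R_{v,j}(a)=0$ for $a\le lo-1$ and $R_{v,j}(a)=N_v$ for $a\ge hi$. Fill in the remaining values by repeated bisection. At the integer midpoint $a$ between two assigned positions $a^-<a^+$, set
$$R_{v,j}(a)=\operatorname{median}\big(R_{v,j}(a^-),\ \lfloor N\hat\mu(B_v(j,a))\rfloor,\ R_{v,j}(a^+)\big).$$
This function is nondecreasing. Its quantiles are
$$Q_{v,j}(i)=\min\{a:R_{v,j}(a)\ge i\}\in[lo,hi],\qquad i\in[N_v].$$
Given $B_v$, one value of $R_{v,j}$ or $Q_{v,j}$ is found by following one bisection path, with $O(\ell)$ evaluations. At the root, $R(0)=0$, so all quantiles are positive.

**Proposition 4.1.** *Let $\kappa=4N\eta$. For all $v,j,a$,*
$$|N_v-N\mu(B_v)|\le\kappa,\qquad |R_{v,j}(a)-N\mu(B_v(j,a))|\le\kappa .$$

### 4.2 Generation by Merging Ranks

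Each node has $d$ linear orders on its slots, one for each coordinate. Suppose they are given at the leaves. At any node $v$, the slot of rank $i$ in order $j$ has *key* $Q_{v,j}(i)$. Order $j$ of a parent is obtained by merging its children's orders by key. The merge preserves each child's order and resolves ties in favor of child 0. Thus a slot of rank $i$ in child $vb$ has, in $v$, the rank
$$i+R_{v(1-b),j}\big(Q_{vb,j}(i)-1+b\big).\tag{4.1}$$

The generator picks a slot and returns its keys at the root, rounded to the original format. It needs only the path to that slot and the siblings along the path.

**Algorithm 1: Generation by Merging Ranks**

1. Draw a uniform slot. Compute the cuts on the path to its leaf.
2. For each $j\in[d]$, let $i_j$ be the rank of the slot in order $j$ of the leaf.
3. Move up to the root, updating each $i_j$ by (4.1) at each step.
4. Return $X$, where $X_j=\lceil Q_{\mathrm{root},j}(i_j)/2^m\rceil$.

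An *orthant* is a set $\{x:x_j\le a_j\text{ for all }j\}$.

**Proposition 4.2.** *Suppose one of the following holds.*

1. *Each leaf has one slot, and $\lambda=0$.*
2. *The slots of each leaf $v$ carry points of $[2^\ell]^d$, and order $j$ sorts them by coordinate $j$. For every orthant $O$, the number of these slots with a point in $O$ is within $\lambda$ of $N\mu(B_v\cap O)$.*

*Then Algorithm 1 has error*
$$O\Big((\varepsilon+\lambda/N)\sum_{t=0}^k2^{t(1-2/d)}\Big).$$

**Theorem 4.3.** *Let $d\ge2$, $N=2^m$ and $k=m$. Algorithm 1 reads exactly $m$ random bits. It makes $O(m\ell)$ evaluations and arithmetic operations on $O(\ell)$-bit integers. Its error is $O(m\varepsilon)$ if $d=2$, and $O(\varepsilon^{2/d})$ if $d\ge3$.*

For pairs, we also obtain the two properties emphasized in [17]: a CDF routine that agrees exactly with the generator, and optimal use of random bits.

**Corollary 4.4.** *Let $G$ be the output CDF in Theorem 4.3.*

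1. *If a univariate marginal of $\hat F$ is nondecreasing and ends at 1, then $G$ has exactly that marginal.*
2. *If $d=2$, each value $G(x)$ can be computed exactly with $O(m^2\ell)$ evaluations. With $O(nm^2\ell)$ evaluations, one can sample from $G$ using the least possible expected number of random bits.*

### 4.3 Trading Evaluations for Accuracy

With a larger budget, we stop the tree when its cells have mass about $q\varepsilon$. We then solve a linear program in the one leaf that was selected.

**Theorem 4.5.** *For $d\ge3$ and $1\le q\le1/\varepsilon$, there is a generator with cost $O(q\ell^d)$, running time polynomial in $q$ and $\ell$, and error*
$$O\big(\ell^d\,\varepsilon^{2/d}\,q^{-(1-2/d)}\big).$$

## 5 A Lower Bound in Every Dimension

We construct a distribution whose support is determined by its bivariate marginals. Finding a point in that support is nevertheless hard, even with access to the CDFs of all proper marginals.

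Fix $K\ge2$. Let $A$ be a random $d\times d$ matrix over $\mathbb Z_K$ with zero diagonal, independent uniform entries above the diagonal, and $A_{ts}=-A_{st}$. Its row sums satisfy $r_1+\dots+r_d=0$.

There are $L=K^{d-1}$ possible values of row $t$. Given a bijection $\pi_t:\mathbb Z_K\to[K]$, list them by $\pi_t(r_t)$, and break ties lexicographically. The list consists of $K$ *blocks* of equal length. Let $Y_t\in[L]$ be the position of row $t$, and let $\operatorname{blk}(y)$ be the block containing position $y$.

**Proposition 5.1.** *For a proper subset $S\subsetneq[d]$, the probability $\Pr(Y_t\le y_t\text{ for all }t\in S)$ depends on the bijections only through the values $\pi_t^{-1}(\operatorname{blk}(y_t))$, $t\in S$.*

Each evaluation thus reveals one row sum per coordinate. If the bijections are random, about $K^{1/d}$ evaluations are needed to find $d$ row sums that add to zero.

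Correct rounding creates one more difficulty. A query whose answer is very close to a rounding boundary can expose a tiny hidden term. The proof adds small random masses on the coordinate axes, which make such queries hard to find.

**Theorem 5.2.** *Let $d\ge3$, $n\ge m$ and $q\ge1$. Every generator of cost at most $q$ for correctly rounded CDFs has error*
$$\Omega\big(\varepsilon^{2/d}q^{-2d^2}\big).$$
*In particular, cost $2^{o(m)}$ forces error at least $2^{-(2/d+o(1))m}$.*

## 6 The Optimal Tradeoff in Three Dimensions

For a tight bound, we make the support public and hide the probabilities. The bivariate marginals will force the generator to compute a Walsh–Hadamard transform, while each evaluation reveals at most one input of the transform.

### 6.1 Encoding a Linear System in Bivariate Marginals

***The System.*** Let $M=4^p$, and index vectors in $\mathbb R^M$ by $p$-digit numbers in base four. Let $H_i$ apply a $4\times4$ Hadamard matrix, divided by 2, along digit $i$. Each $H_i$ is orthogonal. For $\xi\in\{\pm1\}^M$, put $u_0=\xi$ and $u_i=H_iu_{i-1}$. These vectors solve
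$$w_{0,j}=\xi_j,\qquad 2w_{i,j}-(2H_iw_{i-1})_j=0\quad(1\le i\le p).\tag{6.1}$$
Include the negative of each equation as well. The equations $\pm w_{0,j}=\pm\xi_j$ are the *input equations*.

Count $2w_{i,j}$ as two occurrences of $w_{i,j}$. Each equation is then a signed sum of at most six occurrences. Each unknown has $r$ positive and $r$ negative occurrences, for some $2\le r\le6$.

***The Graph.*** We build a graph with three vertex classes, denoted by the letters $x,y,z$.

- Each unknown $w$ has a vertex $z_w$ and its own cycle $x_1y_1\cdots x_ry_r$. Its occurrences are assigned to the edges of this cycle, with alternating signs.
- Each equation $e$ has vertices $x_e$ and $y_e$.
- Each occurrence $o$ has a vertex $z_o$.

Suppose occurrence $o$ of $w$ is in equation $e$ and is assigned to the cycle edge $xy$. It contributes four triangles, called *gates*. The edges of the graph are the edges of the gates.

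| Gate | Coefficients $(c_{xy},c_{yz},c_{zx})$ of its edges |
|---|---|
| $(x,y,z_w)$ | $(1,1,1)$ |
| $(x,y,z_o)$ | $(-1,1,0)$ |
| $(x_e,y,z_o)$ | $(0,-1,1)$ |
| $(x_e,y_e,z_o)$ | $(1,0,-1)$ |

There are $T=8M(1+6p)$ gates, and each edge lies in at most six. Inspecting the neighbors of $z_w$ and $z_o$ shows that every triangle of the graph is a gate. Each edge is either *rigid*, with coefficient zero in all its gates, or *free*, with nonzero coefficient in all its gates.

For a vector $t$ indexed by gates, define
$$(\partial t)(f)=\sum_{\tau\ni f}c_{\tau,f}\,t_\tau$$
on each edge $f$. From now on, $t$ gives the four gates of an occurrence the signed value of that occurrence in the solution $u$. On the edge $x_ey_e$, the value of $\partial t$ is the right side of equation $e$. Every other free edge lies in two gates whose terms cancel. Hence $\partial t$ vanishes except on the edges of input equations.

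***The Distribution.*** Call $\xi$ *tame* if all entries of all the $u_i$ have absolute value at most $\Lambda=4\sqrt{\ln M}$. Assume $6T\varepsilon\le1$, and put
$$h=\lfloor(6T\varepsilon)^{-1/3}\rfloor,\qquad\alpha=\frac1{128\Lambda}.$$
Each axis corresponds to a vertex class. Its values are triples (tile index in $[h]$, vertex, label in $\mathbb Z_3$) in lexicographic order, followed by a value $\top$. This requires at most $3hT+1\le2^m$ values.

In each of the $h^3$ tiles, gate $\tau$ has six *atoms*. For each sign $s\in\{\pm1\}$, these are the three labelings $(a_1,a_2,a_3)$ with
$$(a_2-a_1,\ a_3-a_2,\ a_1-a_3)\equiv s\,(c_{xy},c_{yz},c_{zx})\pmod3 .$$
For tame $\xi$, the distribution $\mu_\xi$ gives each such atom mass $\varepsilon(1+\alpha s\,t_\tau)$. The atoms have total mass $6Th^3\varepsilon\in[1/8,1]$. The remaining mass is placed at $(\top,\top,\top)$.

### 6.2 What the Generator Sees and What It Must Compute

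**Proposition 6.1.** *For each point $x$ there is an index $j$ such that, for tame $\xi$, the correctly rounded CDF of $\mu_\xi$ at $x$ depends only on $\xi_j$.*

For each unknown $w$, designate the gate $(x,y,z_w)$ of one positive occurrence. Define $\Gamma_\xi(x)=s\,u_{p,j}$ if $x$ is an atom of sign $s$ of the designated gate of $w_{p,j}$. At all other points, put $\Gamma_\xi(x)=0$.

**Proposition 6.2.** *There are absolute constants $c_1,c_2>0$ with the following property. If $\xi$ is tame and the CDF of $X$ is within $c_1h\varepsilon/p^2$ of that of $\mu_\xi$, then $\mathbb E\,\Gamma_\xi(X)\ge c_2p^{-3/2}$.*

Each $u_{p,j}$ depends equally on all $M$ inputs. Achieving this correlation requires reading nearly $M$ of them, up to logarithmic factors.

**Theorem 6.3.** *Let $d\ge3$, $n\ge m$ and $q\ge2$. Every generator of cost at most $q$ for correctly rounded CDFs has error*
$$\Omega\big(\varepsilon^{2/3}q^{-1/3}/\log^5q\big).$$

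Theorems 4.5 and 6.3 together give the following.

**Corollary 6.4.** *Let $n\ge m$.*

1. *Let $d=3$ and $C\ell^3\le q\le1/\varepsilon$, for a suitable constant $C$. The least error at cost $q$ is $\varepsilon^{2/3}q^{-1/3}$, up to a factor polynomial in $\ell$.*
2. *Let $d\ge3$. Error $O(\ell^d\varepsilon)$ is attainable at cost $O(\ell^d/\varepsilon)$. Error at most $a\varepsilon$ at cost $q\ge2$ requires $q\log^{15}q=\Omega(1/(a^3\varepsilon))$.*

## 7 Related Work

The classical way to generate a random vector is to sample successive conditional distributions [8, Chapter XI], assuming exact real arithmetic. We know of no earlier analysis of the best accuracy attainable from a joint CDF of fixed precision with a limited number of evaluations.

***Finite and Arbitrary Precision.*** The closest work is that of Saad and Lee [17], who treat one variable. Their algorithm is used in Corollary 4.4. Draper, Harris and Saad [11] sample exactly from CDF oracles whose precision can be raised on demand. Devroye and Gravel [9] treat multivariate densities through an oracle for their extrema on boxes. Jerrum, Valiant and Vazirani [14] reduce sampling to counting with small *relative* error. Subtracting rounded CDF values gives no such guarantee for small boxes.

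***Oracle Models.*** Chewi et al. [6] study the query complexity of rejection sampling under shape constraints. Driemel et al. [12] give sublinear algorithms that use exact range counts. Agarwal et al. [1] fit a distribution to an explicit list of inconsistent range probabilities, whereas our generator never reads the full table.

***Discrepancy.*** Aistleitner, Bilyk and Nikolov [2] approximate any measure by $N$ points with error $O((\log N)^{d-1/2}/N)$. Maga [16] obtains $O(\log N/N)$ in the plane by a recursive method. The existence of a planar point set as accurate as the one in Theorem 4.3 is therefore known. Our contribution there is to compute any one of its points from few inexact evaluations. For $d\ge3$, our lower bounds show that the accuracy in [2] cannot be reached in this way from a CDF of comparable accuracy.

***Techniques.*** The cells in §4 form a k-d tree [3]. Passing ranks between levels comes from Chazelle's range counting structure [5], and Wei and Yi [20] analyze an approximate planar version based on quantile lists. Imposing marginals by reordering ranks is the idea behind the Iman–Conover method [13]. The definition of $R_{v,j}$ is a simple form of local monotonicity reconstruction [18].

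The matrix in §5 adapts the parity constructions of Tseitin [19] and of Cai, Fürer and Immerman [4]. The encoding in §6 follows the idea of representing linear systems by three-way tables, due to De Loera and Onn [7], or by triangle complexes, as in Ding et al. [10].

## 8 Conclusion

Numerical CDFs remain nearly lossless specifications for efficient generation in two dimensions. In dimension $d\ge3$, an efficient universal generator can retain a fraction $2/d$ of their bits and no more, and retaining nearly all of them takes about $1/\varepsilon$ evaluations.

These bounds are asymptotic, concern absolute error, and do not preclude better methods for particular families. Two questions remain open. For $d\ge4$, our bounds match at the two ends of the tradeoff but not in between. For $d\ge3$, we do not know whether error near $\varepsilon^{2/d}$ is compatible with efficient exact evaluation of the generator's joint CDF.

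## A Deferred Results in §4

**Proof of Proposition 4.1.** Let $c$ be the cut at $v$, and write $g(a)=\mu(B_v(j,a))$ for the split coordinate $j$. Since $c$ passes and $c-1$ fails,
$$g(c)\ge\mu(B_v)/2-3\eta/2,\qquad g(c-1)\le\mu(B_v)/2+3\eta/2 .$$
These inequalities also hold at the endpoints $c=hi$ and $c=lo$. As $g(c)-g(c-1)\le\varepsilon\le\eta/2$, each child has mass within $2\eta$ of $\mu(B_v)/2$. Induction gives $|\mu(B_v)-2^{-|v|}|\le4\eta$, which is the first claim.

For the second claim, fix any $j$. The function $f(a)=N\mu(B_v(j,a))$ is nondecreasing. The initially assigned values of $R=R_{v,j}$ are within $\kappa$ of $f$, by the first claim. At a midpoint $a$, the rounded estimate is within $N\eta+1\le\kappa$ of $f(a)$. By induction,
$$R(a^-)\le f(a)+\kappa,\qquad R(a^+)\ge f(a)-\kappa .$$
Two of the three arguments of the median are thus at most $f(a)+\kappa$, and two are at least $f(a)-\kappa$. ∎

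**Proof of Proposition 4.2.** Fix $x\in[2^n]^d$. Put $a=2^mx$, and let $O$ be the orthant below $a$, so that $\mu(O)=F(x)$.

The slots whose output has $X_j\le x_j$ form an initial segment of order $j$ at the root, and hence at every node $v$. Let $r_{v,j}$ be the length of this segment, and put
$$e_{v,j}=|r_{v,j}-R_{v,j}(a_j)| .$$
At the root, $e_{v,j}=0$.

*Errors are divided between children.* The slots whose keys in $v0$ or $v1$ are at most $a_j$ form a second initial segment of order $j$ at $v$. It contains $R_{vb,j}(a_j)$ slots of child $vb$. Two initial segments are nested, so the differences $r_{vb,j}-R_{vb,j}(a_j)$ for $b=0,1$ cannot have opposite signs. Therefore
$$e_{v0,j}+e_{v1,j}=|r_{v,j}-R_{v0,j}(a_j)-R_{v1,j}(a_j)|\le e_{v,j}+3\kappa,\tag{A.1}$$
by Proposition 4.1 and additivity of $\mu$.

*Few nodes need to be expanded.* Call coordinate $j$ *active* at $v$ if $0<r_{v,j}<N_v$. A coordinate active at a child is active at its parent. If $v$ is split in coordinate $j$ at $c$, then the keys of $v0$ in that coordinate are at most $c$, and those of $v1$ are at least $c$. The merge is a concatenation, so $j$ is active in at most one child.

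A given pair of coordinates is consequently active at no more than $2^{t-2\lfloor t/d\rfloor}$ nodes of depth $t$. The number $W$ of nodes with at least two active coordinates satisfies
$$W\le2d^2\sum_{t=0}^k2^{t(1-2/d)} .$$
Starting at the root, expand every nonleaf with at least two active coordinates. The resulting frontier $\mathcal V$ has at most $W+1$ nodes. It partitions both the slots and the grid. By (A.1),
$$\sum_{v\in\mathcal V}e_{v,j}\le3\kappa W\quad\text{for each }j.\tag{A.2}$$

*Error at a frontier node.* Fix $v\in\mathcal V$ and omit it from subscripts. Let $z$ count its slots with output at most $x$. Put $z^*=N\mu(B_v\cap O)$ and $f_j=N\mu(B_v(j,a_j))$. Then $|r_j-f_j|\le e_j+\kappa$. There are three cases.

- Some $r_j$ is zero. Then $z=0$ and $0\le z^*\le f_j\le e_j+\kappa$.
- There is an $i$ such that $r_j=N_v$ for all $j\ne i$. Then $z=r_i$, and
$$0\le f_i-z^*\le\sum_{j\ne i}\big(N\mu(B_v)-f_j\big)\le\sum_{j\ne i}(e_j+2\kappa).$$
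- The node is a leaf with at least two active coordinates. This is possible only under hypothesis 2. The slots whose points have $j$th coordinate at most $a_j$ form an initial segment. Its length is within $\lambda$ of $f_j$, hence within $e_j+\kappa+\lambda$ of $r_j$. Replacing the $d$ segments one at a time gives $|z-z^*|\le\lambda+\sum_j(e_j+\kappa+\lambda)$.

In all cases, $|z-z^*|\le\sum_je_j+2d\kappa+(d+1)\lambda$. Summing over $\mathcal V$ and using (A.2) gives
$$N|G(x)-F(x)|=O\big((\kappa+\lambda)(W+1)\big).$$
Since $\kappa=O(N\varepsilon)$, the claim follows. ∎

**Proof of Theorem 4.3.** Each leaf has one slot. The sum in Proposition 4.2 is $m+1$ for $d=2$, and $O(2^{m(1-2/d)})$ for $d\ge3$. The algorithm performs $O(m)$ bisections of length $O(\ell)$. All interpolated values are integer multiples of $2^{-(d+1)m}$. ∎

**Proof of Corollary 4.4.** For part 1, the rounded estimates defining $R_{\mathrm{root},j}$ are nondecreasing from 0 to $N$, so the median never changes them. Thus $R_{\mathrm{root},j}(2^mx_j)/N$ equals the numerical marginal at $x_j$.

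For part 2, compute the frontier $\mathcal V$ above, which has $O(m)$ nodes when $d=2$. Given $r_{v,j}$, binary search on (4.1) finds $r_{v0,j}$ with $O(m\ell)$ evaluations, and $r_{v1,j}=r_{v,j}-r_{v0,j}$. Each frontier node has at most one active coordinate, so
$$G(x)=\frac1N\sum_{v\in\mathcal V}\min_jr_{v,j} .$$

We now use the following result [17, §4, Algorithm 1]. Given the binary digits of the prefix probabilities of a random bit string, one can generate any fixed number of its bits with the minimum expected number of fair coin flips. The algorithm consults two prefix probabilities per output bit.

Encode $(X_1,X_2)$ as a $2n$-bit string. Each prefix describes a box, whose probability is obtained from four values of $G$. ∎

**Proof of Theorem 4.5.** We may assume that $q$ is a power of two. Take $k=m-\log q$ and $N=2^{d\ell+m}$. A leaf cell $B$ has $\mu(B)\le q\varepsilon+4\eta$.

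A *dyadic box* is a product of dyadic intervals of $[2^\ell]$. Starting with the whole grid, explore dyadic boxes $D$ by computing $\hat\mu(B\cap D)$. If this exceeds $2\eta$, call $D$ *heavy* and explore both halves of $D$ in every coordinate where it can be halved.

A heavy box has $\mu(B\cap D)>\eta$. Dyadic boxes have $(\ell+1)^d$ shapes, and boxes of the same shape are disjoint. Hence $O(q\ell^d)$ boxes are explored.

Use a deterministic linear programming algorithm to find a measure $\nu\ge0$ such that
$$|\nu(D)-\hat\mu(B\cap D)|\le\eta$$
for every explored $D$. It suffices to use one point in each cell of the grid cut out by the sides of the explored boxes. The program thus has polynomial size. It is feasible, since the restriction of $\mu$ to $B$ gives a solution.

Every unexplored dyadic box $D$ lies in an explored box that is not heavy. For such $D$, both $\nu(D)$ and $\mu(B\cap D)$ lie in $[0,3\eta]$. The two measures therefore differ by at most $3\eta$ on every dyadic box. They differ by at most $3\ell^d\eta$ on every orthant, since an orthant is a disjoint union of at most $\ell^d$ dyadic boxes.

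The total mass of $\nu$ is within $6\eta$ of $2^{-k}$. Add or remove mass to make it exactly $2^{-k}$, and round the point masses to multiples of $1/N$ while preserving their sum. The mass of any set changes by at most $6\eta+2^{d\ell}/N\le7\eta$. Assign consecutive slots to the points according to these masses. Ranks can be computed from the multiplicities, with ties broken by slot number.

Proposition 4.2 now applies with $\lambda/N=O(\ell^d\varepsilon)$. It gives error $O(\ell^d\varepsilon\,(q\varepsilon)^{-(1-2/d)})$. Algorithm 1 needs this construction only in the selected leaf, and its other work takes $O(m\ell)$ evaluations. ∎

## B Deferred Results in §5

**Proof of Proposition 5.1.** Partition the event according to the set $P\subseteq S$ of coordinates with $\operatorname{blk}(Y_t)=\operatorname{blk}(y_t)$. The other coordinates of $S$ must lie in earlier blocks.

Choose $o\notin S$. For $t\in S\setminus P$, the variable $A_{to}$ appears in no row of $S$ except row $t$. The sums $r_t$ for $t\in S\setminus P$ are therefore independent, uniform, and independent of the rows in $P$. The part of the event indexed by $P$ has probability
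$$\Pr\big(\operatorname{blk}(Y_t)=\operatorname{blk}(y_t)\text{ and }Y_t\le y_t\text{ for all }t\in P\big)\prod_{t\in S\setminus P}\frac{\operatorname{blk}(y_t)-1}{K}.$$
In the first factor, the set of permitted values of row $t$ is determined by $y_t$ and $\pi_t^{-1}(\operatorname{blk}(y_t))$. ∎

**Proof of Theorem 5.2.** Let the generator have error $\delta$. Set
$$J=\lceil20q\rceil,\qquad K=40(J+1)^d,\qquad h=\lceil(K/\varepsilon)^{1/d}\rceil .$$
Then $(hL)^2=O(\varepsilon^{-2/d}q^{2d^2})$, so it suffices to prove $\delta=\Omega((hL)^{-2})$. If $d\varepsilon(hL+2)>1/2$, this follows from Remark 3.4. Assume otherwise. Identify the first $hL+2$ values of each axis with $\{0,\dots,hL+1\}$, and treat larger values as $hL+1$.

*The random instance.* Choose the $\pi_t$ independently and uniformly. Put $Z_t=(I_t-1)L+Y_t$, where the $I_t$ are uniform on $[h]$ and independent of each other and of $Y$. Choose independent uniform $U_{t,a}\in[0,1)$ for $t\in[d]$ and $0\le a\le hL+1$. For fixed $\pi$ and $U$, the target distribution has three parts:

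- mass $1/2$ distributed as $Z$;
- on each coordinate axis $t$, a measure with cumulative mass $\varepsilon(a+U_{t,a})$ at position $a$;
- the remaining mass at $(hL+1,\dots,hL+1)$.

The axis measures are nonnegative and have total mass at most $1/2$. Except at the greatest point,
$$F(x)=\tfrac12\Pr(Z\le x)+\varepsilon\sum_t(x_t+U_{t,x_t}).$$

For $x_t=(i_t-1)L+y_t\in[hL]$, we have
$$\Pr(Z\le x)=\sum_{S\subseteq[d]}h^{-|S|}\Pr(Y_t\le y_t\text{ for all }t\in S)\prod_{t\notin S}\frac{i_t-1}{h}.$$
In this probability a coordinate $hL+1$ acts as $hL$, and a coordinate 0 gives the value zero. Let $\Psi(x)$ be $F(x)$ with the term $S=[d]$ omitted. Then
$$0\le F(x)-\Psi(x)\le h^{-d}.\tag{B.1}$$

*A simulated run.* Answer the generator's queries by rounding $\Psi$, and answer 1 at the greatest point. Stop the run if it attempts more than $J$ evaluations.

At each queried point $x$, and at the output, first reveal the row sums $\pi_t^{-1}(\operatorname{blk}(y_t))$ of its nonzero coordinates, one at a time. Then reveal the $U_{t,x_t}$, one at a time. By Proposition 5.1, this information determines $\Psi$ at every point whose individual coordinate values have all been visited. At most $J+1$ values are visited on each axis. We consider two bad events.

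The first is that, at some such point other than the greatest, the interval $[\Psi,\Psi+h^{-d}]$ contains an odd multiple of $\varepsilon/2$. Number the distinct visited values on each axis in order of first appearance, and fix a tuple of these numbers. Just before the last of its variables $U_{t,a}$ is revealed, every other term of $\Psi$ is known. Thus $\Psi$ is conditionally uniform modulo $\varepsilon$. A union bound over the tuples gives probability at most
$$(J+1)^dh^{-d}/\varepsilon\le1/40 .$$

The second is that some $d$ revealed row sums, one from each axis, add to zero. Each new row sum is conditionally uniform on at least $K-J$ values. The same union bound gives probability at most
$$(J+1)^d/(K-J)\le1/20 .$$

*The real run.* Call an output *successful* if it lies in $[hL]^d$ and the rows it encodes have sums adding to zero. Use the same random bits in both runs. By (B.1), the runs agree up to the cutoff unless the first bad event occurs. By Markov's inequality, the real run exceeds $J$ evaluations with probability at most $1/20$. Averaged over instances, its success probability is at most
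$$1/40+1/20+1/20=1/8 .$$

On the other hand, the target gives $[hL]^d$ mass $1/2$. It gives mass zero to every pair $(x_s,x_t)\in[hL]^2$ whose rows violate $A_{st}=-A_{ts}$. An output in $[hL]^d$ with no such violation is successful. By Remark 3.3, on every instance the success probability is at least
$$\frac12-2^d\delta-4\binom d2(hL)^2\delta .$$
Comparing the two bounds gives $\delta=\Omega((hL)^{-2})$. ∎

## C Deferred Results in §6

We treat any values of the format beyond $\top$ as $\top$.

**Proof of Proposition 6.1.** At $(\top,\top,\top)$ the CDF equals 1. At any other point, we can replace each coordinate $\top$ by its predecessor without changing the CDF. The query then specifies tile indices $i_1,i_2,i_3$, vertices $v_1,v_2,v_3$, and three labels. We have
$$F(x)=\varepsilon\cdot\#\{\text{atoms}\le x\}+\varepsilon\alpha\sum t_\tau\sigma .$$
The sum is over the copies of all gates in all tiles, and $\sigma$ is the sum of the signs of that copy's atoms below $x$. The first term is a multiple of $\varepsilon$ and does not depend on $\xi$.

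For a given copy, the condition "$\le x$" permits a set of labels in each coordinate. This set is empty or full unless both the tile index and the vertex agree with the query. For either sign, each single label takes all three values once among the atoms. Hence $\sigma=0$ unless the copy agrees with the query, in tile index and vertex, in at least two coordinates. Such a gate contains an edge $f=v_av_b$.

Consider a contributing tile other than $(i_1,i_2,i_3)$. It agrees with the query in exactly two indices $a,b$, and its third index is smaller. The third coordinate is then unrestricted for every gate containing $f$. For these gates, $\sigma=c_{\tau,f}\,\sigma_0$, where $\sigma_0$ is the number of permitted label pairs with difference $1$ minus the number with difference $-1$. The tile contributes $\varepsilon\alpha\sigma_0(\partial t)(f)$. This is zero unless $f$ is the edge of an input equation.

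In the tile $(i_1,i_2,i_3)$, at most 18 gates contribute, each with $|\sigma|\le3$. Their total contribution has absolute value at most $54\varepsilon/128<\varepsilon/2$. So if $v_1v_2$ is not the edge of an input equation, correct rounding returns exactly the first term.

Finally, suppose $v_1v_2=x_ey_e$ for an input equation $e$ involving $\xi_j$. Every contributing gate contains $x_e$ or $y_e$, and so belongs to the single occurrence in $e$. Its value is $\pm\xi_j$, with a fixed sign. In this case $F(x)$ itself depends only on $\xi_j$. ∎

**Proof of Proposition 6.2.** Let $\nu$ be the law of $X$, and let $\delta$ be the distance between the two CDFs.

*Little mass lies off the support.* Call a pair of values in two coordinates *allowed* if their vertices form an edge, and their labels are equal when the edge is rigid and different when it is free. There are at most $18Th^2$ allowed pairs in all. Each bivariate marginal of $\mu_\xi$ is supported on allowed pairs and $(\top,\top)$.

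A point whose three pairs are allowed is an atom. To see this, note that its vertices form a triangle, hence a gate, and that its three label differences add to zero in $\mathbb Z_3$. Three nonzero differences must then be equal. If one difference is zero, the other two are opposite.

By Remark 3.3, the $\nu$-mass outside the atoms and $(\top,\top,\top)$ is therefore at most
$$\beta:=4\delta(18Th^2+3).$$

*The output nearly solves the system.* Put $\zeta=6h^3\varepsilon\alpha$, and define
$$\hat t_\tau=\zeta^{-1}\sum_{\text{atoms }x\text{ of }\tau}\operatorname{sign}(x)\,\nu(x),$$
where the sum includes all tiles. With $\mu_\xi$ in place of $\nu$, this formula gives $t_\tau$.

For a free edge $f$, let $g_f(x)\in\{-1,0,1\}$ be the label difference along $f$ if $x$ uses both vertices of $f$, and zero otherwise. On an atom of sign $s$ of a gate $\tau\ni f$, it equals $s\,c_{\tau,f}$. Hence $\mathbb E_{\mu_\xi}g_f=\zeta(\partial t)(f)$. Moreover,
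$$\sum_f|\mathbb E_\nu g_f-\zeta(\partial\hat t)(f)|\le3\beta,\qquad \sum_f|\mathbb E_\nu g_f-\mathbb E_{\mu_\xi}g_f|\le72Th^2\delta .$$
The first bound holds because a point uses at most three edges. The second is Remark 3.3. It follows that
$$\Delta:=\|\partial\hat t-\partial t\|_1=O\big(T\Lambda\delta/(h\varepsilon)\big).$$

For each unknown $w$, let $\hat w$ be the value of $\hat t$ at its designated gate. The gates of $w$ are connected through free edges that lie in two gates. Each such edge requires the two values to be equal or opposite, according to the signs of their occurrences. So $\hat t$ at any gate of $w$ differs from the appropriately signed $\hat w$ by at most the total residual on these edges. An unknown has at most 12 occurrences. Substituting into the edges $x_ey_e$ gives
$$\|\hat w_0-\xi\|_1+\sum_{i=1}^p\|\hat w_i-H_i\hat w_{i-1}\|_1\le12\Delta .$$

*The system is stable.* Orthogonality gives $\langle u_i,H_i\hat w_{i-1}\rangle=\langle u_{i-1},\hat w_{i-1}\rangle$. Therefore
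$$\langle u_p,\hat w_p\rangle=M+\langle\xi,\hat w_0-\xi\rangle+\sum_{i=1}^p\langle u_i,\hat w_i-H_i\hat w_{i-1}\rangle\ge M-12\Lambda\Delta .$$
Since $T\Lambda^2=O(Mp^2)$, the right side is at least $M/2$ when $\delta\le c_1h\varepsilon/p^2$ and $c_1$ is small enough. Finally, $\zeta\ge\alpha/(8T)$, so
$$\mathbb E\,\Gamma_\xi(X)=\zeta\langle u_p,\hat w_p\rangle\ge\frac{\alpha M}{16T}=\Omega(p^{-3/2}).\qquad∎$$

**Proof of Theorem 6.3.** It suffices to treat $d=3$, since further coordinates can be held constant. Let $M=4^p$ be the least power of four with $M\ge Cq\log^6q$, where $C$ is a large absolute constant. For fixed $C$, we have $p=O(\log q)$ and $T=O(q\log^7q)$.

If $6T\varepsilon>1$, the claimed bound is $O(\varepsilon)$ and follows from Remark 3.4. Otherwise, the distributions $\mu_\xi$ fit in the format. Suppose that the generator has error at most $c_1h\varepsilon/p^2$.

Choose $\xi$ uniformly. Each entry of each $u_i$ is the inner product of $\xi$ with a unit vector. By Hoeffding's inequality, $\xi$ fails to be tame with probability at most $2(p+1)M\cdot M^{-8}\le M^{-2}$.

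By Proposition 6.1, we can answer each evaluation by reading at most one entry of $\xi$. Use the same answering rule when $\xi$ is not tame. Stop the simulation if it attempts more than
$$J=\lceil2\Lambda q\,p^{3/2}/c_2\rceil=O(qp^2)$$
evaluations. Let $\Gamma'$ be $\Gamma_\xi$ of the output, or zero if there is no output.

*A lower bound on $\mathbb E\,\Gamma'$.* For tame $\xi$, Markov's inequality shows that stopping changes the expectation by at most $\Lambda q/J\le c_2p^{-3/2}/2$. For every $\xi$, we have $|\Gamma'|\le\sqrt M$. Proposition 6.2 gives, for large $C$,
$$\mathbb E\,\Gamma'\ge\tfrac12(1-M^{-2})\,c_2p^{-3/2}-M^{-3/2}\ge\tfrac14c_2p^{-3/2}.\tag{C.1}$$

*An upper bound on $\mathbb E\,\Gamma'$.* Let $S_j$ be the conditional expectation of $u_{p,j}$, given the generator's random bits and the entries read. The output is determined by this information, so $\mathbb E\,\Gamma'\le\mathbb E\max_j|S_j|$.

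Every coefficient of $u_{p,j}$ is $\pm M^{-1/2}$. Hence $S_j$ is the final value of a martingale starting at zero, with at most $J$ increments of that size. It follows that $\mathbb E\,e^{\theta S_j}\le e^{\theta^2J/(2M)}$ for all real $\theta$. Jensen's inequality over the $2M$ variables $\pm S_j$ gives
$$\mathbb E\,\Gamma'\le\inf_{\theta>0}\Big(\frac{\ln(2M)}{\theta}+\frac{\theta J}{2M}\Big)=\sqrt{\frac{2J\ln(2M)}{M}} .\tag{C.2}$$

Together, (C.1) and (C.2) imply $M=O(qp^6)$, with a constant independent of $C$. But $p=O(\log q+\log C)$ and $M\ge Cq\log^6q$, so this is false for large $C$. The error of the generator must therefore exceed
$$\frac{c_1h\varepsilon}{p^2}=\Omega\big(\varepsilon^{2/3}T^{-1/3}p^{-2}\big)=\Omega\big(\varepsilon^{2/3}q^{-1/3}/\log^{13/3}q\big),$$
which implies the stated bound. ∎
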